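# Feasible attenuation levels in finite horizon $H_2/H_\infty$ control of deterministic and mean-field stochastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nash game formulation of finite horizon $H_2/H_\infty$ control leads to cross-coupled Riccati equations depending on an attenuation level $\gamma$. This paper asks which subsets of $(0,\infty)$ occur as the set of levels at which the equations are solvable. In general there is no threshold. For any two disjoint compact sets of levels, some deterministic time-invariant system has solvable equations on the first set and unsolvable equations on the second. For mean-field jump systems with continuous time-varying coefficients and control-independent noise, the solvability sets are exactly $(0,\infty)$ and the open sets that are bounded away from zero and contain a half-line. If the mean control may also enter the noise, every $F_\sigma$ set with these two properties occurs. The state dimension is unrestricted in these results, but a time-varying example with two states already has a gap. The main tool is a synthesis lemma, which uses fast modes to prescribe approximately how a game value depends on $\gamma$.

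**Index Terms:** $H_2/H_\infty$ control, mean-field system, coupled Riccati equations, singular perturbation, ensemble control.

## I. Introduction

This paper studies how solvability of the finite horizon $H_2/H_\infty$ problem depends on the prescribed attenuation level. We work with the model of Han, Ji and Zhang [1]:

$$
\begin{aligned}
dx={}&\{Ax+\bar A\mathbb Ex+B_2u+\bar B_2\mathbb Eu+B_1v+\bar B_1\mathbb Ev\}dt\\
&+\{Cx+\bar C\mathbb Ex+D_2u+\bar D_2\mathbb Eu+D_1v+\bar D_1\mathbb Ev\}dW\\
&+\int_G\{Ex+\bar E\mathbb Ex+F_2u+\bar F_2\mathbb Eu+F_1v+\bar F_1\mathbb Ev\}\tilde N_p(d\theta,dt),\\
z={}&(Mx,\ u),\qquad t\in[0,T].
\end{aligned}\tag{1}
$$

Here $u$ is the control and $v$ the disturbance. The scalar Brownian motion $W$ is independent of the compensated Poisson measure $\tilde N_p$, whose intensity is $\nu$. The state in the jump term is $x(t-)$. The coefficients are deterministic and continuous in $t$, the jump coefficients taking values in $L^2(\nu)$.

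The Nash game approach is due to Limebeer, Anderson and Hendel [2]. It has been extended to state-dependent noise [3], to mean-field systems [4], [5], and to (1) in [1]. These works reduce the design at a given level $\gamma$ to coupled Riccati equations. Sufficient conditions for global solvability of Nash Riccati equations are given in [6]. The recent paper [7] proves local solvability in Hilbert space and, in an example, follows a solution branch numerically down to a critical level.

The numerical section of [1] remarks that lowering $\gamma$ leads to a threshold which decides solvability. For pure $H_\infty$ control a threshold exists trivially, because a controller that achieves one level achieves every larger level. This argument fails for the Nash problem, since changing $\gamma$ changes the disturbance to which the controller must be a best response. We therefore ask: *which sets of levels can be the solvability set of a system?* To our knowledge this question has not been studied, even for the deterministic equations of [2].

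Call $\Gamma\subset(0,\infty)$ *proper* if $\inf\Gamma>0$ and $\Gamma$ contains a half-line. Every solvability set is either $(0,\infty)$ or proper. We show that, when the state dimension is unrestricted, little else can be said.

1. Deterministic time-invariant systems realize any pattern of solvability and unsolvability on two disjoint compact sets, and the pattern survives small perturbations (Theorem 1).
2. Time-varying systems with control-independent noise realize exactly $(0,\infty)$ and the proper open sets (Theorem 2).
3. Time-varying systems with both $\mathbb Eu$ and $\mathbb Ev$ in the noise realize every proper $F_\sigma$ set (Theorem 3).

The proofs draw on three earlier ideas. Fast modes can alter the slow limit of a feedback Nash game [8], [9]. Feedback equilibria can be read as equilibria with conjectural variations [10]. Lie brackets can generate polynomial dependence on a parameter, as in ensemble control [11]. We compute exactly how one fast mode changes the players' conjectures, and then use brackets of these changes to act on all levels in a given range at once.

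Section II states the problem and three preliminary lemmas. Section III presents the synthesis lemma, and Section IV proves the main results. Section V gives a two-state example, and Section VI concludes. The lemmas are proved in the Appendixes.

## II. Preliminaries

### A. Notations

1. A prime denotes transposition, and $e_i$ is a coordinate vector. We put $\epsilon=\gamma^{-2}$ and $s=T-t$. A dot means $d/ds$.
2. For a coefficient of (1), a hat denotes the sum with its barred version, as in $\hat A=A+\bar A$.
3. We write $\mathbf C=(C,E)$ and $\mathbf D_i=(D_i,F_i)$. For any two such pairs,
$$\langle\mathbf C,\mathbf D\rangle_X=C'XD+\int_GE'XF\,\nu(d\theta).$$
4. For a fixed $L>0$, $\mathfrak A=C^2([0,L])$ is the Banach algebra of real $C^2$ functions of $\epsilon$.

System (1) is *deterministic* if only $A,B_1,B_2,M$ are nonzero. It has *$(x,v)$-dependent noise* if $\mathbf D_2=\hat{\mathbf D}_2=0$.

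### B. Problem Formulation

The disturbance minimizes $J_1=\mathbb E\int_0^T(\gamma^2|v|^2-|z|^2)dt$, and the controller minimizes $J_2=\mathbb E\int_0^T|z|^2dt$. One seeks a Nash equilibrium
$$u=K(x-\mathbb Ex)+\hat K\mathbb Ex,\qquad v=\epsilon H(x-\mathbb Ex)+\epsilon\hat H\mathbb Ex$$
whose controller makes the gain from $v$ to $z$ smaller than $\gamma$.

Put $(X,Y,\hat X,\hat Y)=(-P_1,P_2,-Q_1,Q_2)$ in the four Riccati equations of [1, Theorem 1]. With
$$A_c=A+B_2K+\epsilon B_1H,\qquad \mathbf C_c=\mathbf C+\mathbf D_2K+\epsilon\mathbf D_1H,$$
the first pair takes the closed-loop form

$$
\begin{aligned}
\dot X&=A_c'X+XA_c+\langle\mathbf C_c,\mathbf C_c\rangle_X+M'M+K'K-\epsilon H'H,\\
\dot Y&=A_c'Y+YA_c+\langle\mathbf C_c,\mathbf C_c\rangle_Y+M'M+K'K,\\
H&=B_1'X+\langle\mathbf D_1,\mathbf C_c\rangle_X,\qquad
K=-B_2'Y-\langle\mathbf D_2,\mathbf C_c\rangle_Y,\\
&\epsilon\langle\mathbf D_1,\mathbf D_1\rangle_X<I .
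\end{aligned}\tag{2}
$$

Define $\hat A_c,\hat{\mathbf C}_c$ in the same way from the hatted coefficients and gains. The second pair is

$$
\begin{aligned}
\dot{\hat X}&=\hat A_c'\hat X+\hat X\hat A_c+\langle\hat{\mathbf C}_c,\hat{\mathbf C}_c\rangle_X+M'M+\hat K'\hat K-\epsilon\hat H'\hat H,\\
\dot{\hat Y}&=\hat A_c'\hat Y+\hat Y\hat A_c+\langle\hat{\mathbf C}_c,\hat{\mathbf C}_c\rangle_Y+M'M+\hat K'\hat K,\\
\hat H&=\hat B_1'\hat X+\langle\hat{\mathbf D}_1,\hat{\mathbf C}_c\rangle_X,\qquad
\hat K=-\hat B_2'\hat Y-\langle\hat{\mathbf D}_2,\hat{\mathbf C}_c\rangle_Y,\\
&\epsilon\langle\hat{\mathbf D}_1,\hat{\mathbf D}_1\rangle_X<I .
\end{aligned}\tag{3}
$$

All four matrices vanish at $s=0$. The mean control cost $\hat K'\hat K$ is the one dictated by $J_1$; the corresponding term is misprinted in [1].

Every solution satisfies $0\le X\le Y$, by positivity for Lyapunov equations [1, Lemma 3]. Hence the two remaining positivity conditions of [1] hold automatically. Completing the square gives $\|z\|\le\gamma\|v\|$ in $L^2$ when $x(0)=0$ and the above control law is used. For deterministic systems, (3) repeats (2), and (2) is the system of [2].

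**Definition 1.** A level $\gamma$ is *feasible* if (2)–(3) have a solution on $[0,T]$ with continuous gains. The set $\Gamma$ of feasible levels is the *feasible set* of the system.

### C. Three Useful Lemmas

**Lemma 1.** The feasible set of (1) is either $(0,\infty)$ or proper. For $(x,v)$-dependent noise it is open, and solutions of (2)–(3) are unique.

We say that a vector field *preserves* a set if its local flow does so in both time directions.

**Lemma 2.** Let $\mathcal Z$ be a closed subset of a Banach space.

(i) (See [13], [14].) A smooth vector field $V$ preserves $\mathcal Z$ if $\operatorname{dist}(\Pi+tV(\Pi),\mathcal Z)=o(|t|)$ as $t\to0$ for every $\Pi\in\mathcal Z$.

(ii) The smooth vector fields that preserve $\mathcal Z$ form a real Lie algebra.

**Lemma 3.** Let $0<a<L$, and let $Z\subset[a,L]$ be a $G_\delta$ set. There are continuous functions $m:[0,1]\to[a,L]$ and $\varphi:[0,1]\to[0,\infty)$, with $\varphi(0)=0$, such that the following hold.

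(i) If $\epsilon\in Z$, no constant $c$ satisfies $\varphi\le c|m-\epsilon|$ on $[0,1]$.

(ii) If $\epsilon\notin Z$, the quotient $\varphi/(m-\epsilon)$, defined as zero wherever $\varphi=0$, is finite and continuous.

## III. Value Synthesis Lemma

The next lemma is the basis of all three theorems. Let $b\ge0$, and let $\omega\ge0$ be a smooth function on $[0,L]$ that vanishes near $0$. Consider the scalar equations

$$
\begin{aligned}
\dot X_0&=1+\omega(\epsilon)Y_0^2+\epsilon b^2X_0^2,\\
\dot Y_0&=1+\omega(\epsilon)Y_0^2+2\epsilon b^2X_0Y_0,\qquad X_0(0)=Y_0(0)=0.
\end{aligned}\tag{4}
$$

The *domain* of a parametrized initial value problem is the set of $(s,\epsilon)\in(0,\infty)\times[0,L]$ for which its solution exists on $[0,s]$. Two functions are *$\eta$-close* on a set if their difference and its first two $\epsilon$-derivatives have norm at most $\eta$ there.

**Lemma 4 (value synthesis).**

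(i) Let $\mathcal K$ be a compact subset of the domain of (4), and let $\eta>0$. There is a deterministic time-invariant system, with three controls and two disturbances, having the following properties.

- Its first state obeys $dx_1/dt=\sigma v_1+bv_2$ for some constant $\sigma$.
- The domain of (2) contains $\mathcal K$.
- On $\mathcal K$, $(X_{11},Y_{11})$ is $\eta$-close to $(X_0,Y_0)$, and $X\ge(X_0-\eta)e_1e_1'$.

(ii) Let $f\ge1$ be smooth on $[0,L]$ and equal to $1$ near $0$, and let $\eta>0$. There is a deterministic time-invariant system $\Sigma_f$ for which (2) is solvable on $[0,1]$ for all $\epsilon\in[0,L]$, and both $X_{11}(1,\cdot)$ and $Y_{11}(1,\cdot)$ are $\eta$-close to $f$.

To prove this we enlarge the class of equations. A *plant* is a constant quadruple $\Sigma=(A,B_1,B_2,M)$ with three controls and two disturbances. For $\Pi=(\Phi,\Psi)\in\mathfrak A^{2\times3}\times\mathfrak A^{3\times2}$, let $\mathcal E(\Sigma,\Pi)$ denote

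$$
\begin{aligned}
K&=-(B_2+B_1\Phi)'Y,\qquad H=(B_1+B_2\Psi)'X+\Psi'K,\\
\dot X&=A_c'X+XA_c+M'M+K'K-\epsilon H'H,\\
\dot Y&=A_c'Y+YA_c+M'M+K'K,\qquad X(0)=Y(0)=0,
\end{aligned}\tag{5}
$$

with $A_c$ as before. For $\Pi=0$ this is (2). In general, the controller acts as if a change $\delta u$ provoked the response $\Phi\,\delta u$, and the disturbance acts as if $\delta v$ provoked $\Psi\,\delta v$.

An *extension* of $\Sigma$ appends diagonal blocks to $A$ and $M$, and rows to $B_1$ and $B_2$. It leaves the dynamics of the original states unchanged, and it does not depend on $\epsilon$.

**Definition 2.** The pair $\Pi$ is *realizable* if the following holds for every plant $\Sigma$, every compact subset $\mathcal K$ of the domain of $\mathcal E(\Sigma,\Pi)$, and every $\eta>0$. There is an extension $\Sigma^+$ such that the solution $(X^+,Y^+)$ of $\mathcal E(\Sigma^+,0)$ exists on $\mathcal K$, and on $\mathcal K$:

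- its leading blocks are $\eta$-close to the solution $(X,Y)$ of $\mathcal E(\Sigma,\Pi)$;
- $X^+\ge\operatorname{diag}(X-\eta I,0)$.

Let $\mathcal Z$ be the set of realizable pairs. It contains $0$, and it is closed by continuous dependence for (5) and its first two variational equations.

**Lemma 5.** For every real $3\times2$ matrix $N$, the set $\mathcal Z$ is preserved by the vector field $V_N$ with components

$$
\begin{aligned}
V_N^\Phi&=\epsilon(I-\Psi'\Phi')N'+\Phi(\Phi'N'-N\Phi),\\
V_N^\Psi&=N-\Phi'N'\Psi-\epsilon\Psi(I-\Psi'\Phi')N'\Psi .
\end{aligned}\tag{6}
$$

**Lemma 6.** There are $\phi_0,\psi_0\in\mathfrak A$, with $\psi_0>0$, such that for every real polynomial $\vartheta$ with $\vartheta(0)=0$, the set $\mathcal Z$ contains a pair $\Phi'=(\phi,0)$, $\Psi=(\psi,0)$ satisfying
$$
\phi'\psi=\phi_0\psi_0,\qquad
\phi'\phi=\phi_0^2+\tfrac14\epsilon^4\psi_0^2(\partial_\epsilon\vartheta)^2 .\tag{7}
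$$

## IV. Feasible Sets of $H_2/H_\infty$ Control

**Theorem 1.** Let $\Gamma_+$ and $\Gamma_-$ be disjoint compact subsets of $(0,\infty)$. There is a deterministic time-invariant system with $T=1$, three controls and two disturbances, for which every level in $\Gamma_+$ is feasible and no level in $\Gamma_-$ is feasible. The same holds for all sufficiently close constant quadruples $(A,B_1,B_2,M)$.

*Proof.* Let $U_\pm=\{\gamma^{-2}:\gamma\in\Gamma_\pm\}$, and choose $L$ with $U_\pm\subset(0,L)$. In (4) take $b=L^{-1/2}$, with $\omega=0$ on $U_+$ and $\omega=\pi^2$ on $U_-$.

For $\epsilon\in U_+$ we have $0\le X_0\le\tan s$, and the equation for $Y_0$ is linear. So the solution exists on $[0,1]$.

For $\epsilon\in U_-$ we have $\dot Y_0\ge1+\pi^2Y_0^2$, so the solution escapes at some $s_*\le1/2$. If $X_0$ stayed bounded, the first equation would give $Y_0\in L^2(0,s_*)$, and the second would then bound $Y_0$. Hence $X_0\uparrow\infty$, and there is $s_\epsilon<1/2$ with
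$$\epsilon b^2\bigl(X_0(s_\epsilon,\epsilon)-1\bigr)>2.\tag{8}$$
Condition (8) is open and $U_-$ is compact. We can therefore choose all the points $(s_\epsilon,\epsilon)$ in one compact subset of the domain on which (8) holds. Add $\{1\}\times U_+$ to this subset and apply Lemma 4(i) with $\eta=1$. The resulting system is feasible on $\Gamma_+$.

Suppose that (2) had a solution on $[0,1]$ for some $\epsilon\in U_-$. Under $u=Kx$, completing the square gives
$$\frac d{dt}\,x'Xx\le\epsilon^{-1}|v|^2-|u|^2 .$$
Take $x(0)=0$, $v\equiv(0,1)'$ and $t_1=1-s_\epsilon>1/2$. Then
$$\int_0^{t_1}|u|^2dt+x(t_1)'X(s_\epsilon)x(t_1)\le t_1/\epsilon.\tag{9}$$
However, $x_1(t_1)=bt_1$ for every control. By Lemma 4(i) and (8), the left side of (9) is at least $2t_1^2/\epsilon>t_1/\epsilon$. This is a contradiction.

Existence of the solution on the chosen compact set persists under small perturbations. The infimum of the left side of (9) over $u\in L^2$ is continuous in the coefficients, in $t_1$, and in $X(s_\epsilon)\ge0$. So the contradiction also persists, uniformly over $U_-$. ∎

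**Remark 1.** In particular, there is no universal constant $c$ such that feasibility of $\gamma$ implies feasibility of all levels above $c\gamma$. By the perturbation statement, this remains true for controllable and observable systems.

For the exact results we assemble systems from *stages* of unit length, listed in order of increasing $s$. Coefficients not mentioned in a stage are zero, and input matrices are padded with zero columns. Four facts will be used.

**(F1)** In a deterministic stage with constant coefficients, multiply $A$ by $\chi(s)^2$ and $B_1,B_2,M$ by $\chi(s)$, where $\chi\in C_c^\infty(0,1)$ and $\int\chi^2=1$. This only reparametrizes time in (2). Such stages can therefore be joined smoothly, and we always do so.

**(F2)** For a direct sum of deterministic systems, uniqueness makes the solution block diagonal. The feasible sets intersect.

**(F3)** Suppose the only coefficient of a stage is a column $B_1=d$, and the incoming values are $(X_-,Y_-)$. The solution is
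$$X=X_-J,\qquad Y=J'Y_-J,\qquad J=(I-s\epsilon dd'X_-)^{-1}.$$
The stage is solvable exactly when $\epsilon d'X_-d<1$.

**(F4)** The scalar stage with $M=1$ and $B_1=\pi/(2\sqrt L)$ is solvable exactly when $\epsilon<L$. Adding it as a direct summand to the first stage excludes all $\epsilon\ge L$.

Given a proper set $\Gamma$, put $U=\{0\}\cup\{\gamma^{-2}:\gamma\in\Gamma\}$. Choose $0<a<L$ with $[0,a]\subset U\subset[0,L)$, and let $Z=[a,L]\setminus U$. By (F4), it suffices to construct a system whose unsolvable values of $\epsilon$ in $[0,L]$ are exactly those in $Z$. We also fix a smooth nondecreasing function $\chi_0$ that vanishes near $0$ and equals $1$ on $[a/2,L]$.

**Theorem 2.**

(i) A set $\Gamma\subset(0,\infty)$ is the feasible set of some system (1) with $(x,v)$-dependent noise if and only if $\Gamma=(0,\infty)$ or $\Gamma$ is open and proper. The single noise term $D_1v\,dW$ suffices.

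(ii) Every proper finite union of open intervals is the feasible set of a deterministic system with smooth time-varying coefficients.

*Proof.* Necessity in (i) is Lemma 1, and the zero system realizes $(0,\infty)$. Now let $\Gamma$ be open and proper. Then $Z$ is compact, $L\in Z$ and $a\notin Z$.

Take $g_0=c_0-(\epsilon-3a/4)^2$, with $c_0$ so large that $g_0>L$ on $[0,L]$. The function $g=(1-\chi_0)\epsilon+\chi_0g_0$ satisfies
$$
\partial_\epsilon g>0\ \text{on }[0,a/2],\qquad
\partial_\epsilon^2g<0\ \text{on }[a/2,L],\qquad
\partial_\epsilon g<0\ \text{on }[a,L].\tag{10}
$$
Lemma 4(ii) applies to $f=g/\epsilon$. Conditions (10) are open in $C^2$, so they also hold for $\epsilon X_{11}(1,\epsilon)$ when $\eta$ is small. From now on $g$ denotes this latter function.

The first stage is the direct sum of $\Sigma_f$ and a scalar system with $M=1$, whose coordinate we label $0$. Thus $X_{00}=1$ at the end of the stage.

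For $a\le\alpha\le\beta\le L$, let $-\kappa$ be the slope of the chord of $g$ over $[\alpha,\beta]$, or of its tangent if $\alpha=\beta$. Then $\kappa>0$. Put
$$
d_{\alpha,\beta}=\frac{\sqrt\kappa\,e_0+e_1}{\sqrt{g(\alpha)+\kappa\alpha}},
\qquad\text{so that}\qquad
\epsilon\,d_{\alpha,\beta}'Xd_{\alpha,\beta}=\frac{g(\epsilon)+\kappa\epsilon}{g(\alpha)+\kappa\alpha}.\tag{11}
$$
The last expression is increasing on $[0,a/2]$ and strictly concave on $[a/2,L]$. It is therefore at least $1$ exactly on $[\alpha,\beta]$. When $\alpha=\beta$, its maximum equals $1$.

For (ii), $Z$ is a finite union of compact intervals $[\alpha,\beta]$, some possibly single points. By (F3), a second stage with $B_1=d_{\alpha,\beta}$ excludes exactly $[\alpha,\beta]$. Take the direct sum of these two-stage systems.

For (i), use instead a second stage, with local time $s\in[0,1]$, in which
$$
D_1=\rho\,d_{m,m},\qquad m=a+s(L-a),\qquad
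\rho=\max\Bigl\{0,\,1-\frac{\operatorname{dist}(m,Z)}{\operatorname{dist}(a,Z)}\Bigr\}.
$$
The coefficients are continuous because $\rho(0)=0$. In this stage $K=0$ and $H=\epsilon D_1'XD_1H$. The inequality in (2) forces $H=0$, so $X$ and $Y$ remain constant, and (3) repeats (2).

The stage is thus solvable exactly when $\rho^2\epsilon\,d_{m,m}'Xd_{m,m}<1$ for all $s$. By (11), this fails exactly when $m(s)=\epsilon$ and $\rho(s)=1$ for some $s$, that is, when $\epsilon\in Z$. ∎

When the control also enters the noise, the linear equations for the gains can be singular even though all positivity conditions hold. Openness is then lost.

**Theorem 3.** Every proper $F_\sigma$ set is the feasible set of a system (1), with continuous time-varying coefficients, whose only noise term is
$$(\bar C\mathbb Ex+\bar D_2\mathbb Eu+\bar D_1\mathbb Ev)\,dW .$$

*Proof.* Here $Z$ is a $G_\delta$ set. Put
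$$
r=\frac1{100L},\qquad \ell=r\epsilon+\tfrac23\chi_0,\qquad
f=\frac{\ell}{r\epsilon},\qquad j=\frac1{1-\ell}.
$$
On $[0,L]$ we have $\partial_\epsilon\ell>0$, $\ell<0.68$ and $1\le j<25/8$. Also $\ell(a)>2/3$.

The first stage consists of two copies of $\Sigma_f$, whose distinguished coordinates we label $1$ and $2$. The second stage has $B_1=\sqrt r\,e_2$. By (F3), the resulting restrictions of $X$ and $Y$ to these two coordinates can be made arbitrarily close in $C^2$ to $f\operatorname{diag}(1,j)$ and $f\operatorname{diag}(1,j^2)$.

Let $d_1=2e_1+e_2$ and $d_2=R(2e_1-e_2)$, and define
$$
\Xi(\epsilon)=\epsilon\Bigl[d_1'Xd_1-\frac{(d_1'Xd_2)(d_2'Yd_1)}{1+d_2'Yd_2}\Bigr].
$$
As $\eta\to0$ and $R\to\infty$, we have in $C^1([0,L])$
$$
r\epsilon\,d_1'Xd_1\to\ell(4+j),\qquad r\Xi\to\frac{8\ell j(1+j)}{4+j^2}.
$$
The first limit is below $4.85$. The second has positive derivative, because $j(1+j)/(4+j^2)$ increases on $[1,8]$. At $\epsilon=a$ it exceeds $64/13>4.92$. We may therefore fix $\eta$ and $R$ so that
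$$
\partial_\epsilon\Xi>0,\qquad \epsilon\,d_1'Xd_1<\Xi(a)\qquad\text{on }[0,L].\tag{12}
$$

Take $m,\varphi$ from Lemma 3 and put $\rho=\Xi(m)^{-1/2}$. The fourth and last stage has
$$\bar D_1=\rho d_1,\qquad\bar D_2=d_2,\qquad\bar C=\varphi\,d_1e_1'.$$
In the third stage $\bar C=0$, while $\bar D_1,\bar D_2$ grow linearly from zero to their initial values in the fourth stage.

All unbarred coefficients vanish in these two stages. Hence $X,Y$ remain constant, whatever the mean gains are. By (12), the inequality in (3) holds throughout. The matrices $\hat X,\hat Y$ do not enter the gain equations and are found by integration. In the third stage, zero gains are a solution.

In the fourth stage put $y=\varphi e_1'+\epsilon\rho\hat H$. The gain equations become
$$\hat K=-d_2'Y(d_1y+d_2\hat K),\qquad\hat H=\rho\,d_1'X(d_1y+d_2\hat K).$$
They express $\hat K$ and $\hat H$ as continuous multiples of $y$, and they give $\epsilon\rho\hat H=\rho^2\Xi(\epsilon)y$. So they reduce to the single equation
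$$\bigl(\Xi(m)-\Xi(\epsilon)\bigr)y=\Xi(m)\,\varphi\,e_1'.\tag{13}$$

By (12), $\Xi(m)-\Xi(\epsilon)$ equals $m-\epsilon$ times a positive continuous function. If $\epsilon\in Z$, Lemma 3(i) shows that (13) has no bounded solution. If $\epsilon\notin Z$, Lemma 3(ii) gives a continuous solution with $y(0)=0$, which joins the zero gains of the third stage. ∎

**Remark 2.** For example, there is a system whose feasible set is $(\mathbb Q\cap[1,2])\cup(2,\infty)$. At the irrational levels in $[1,2]$, the matrices $P_1,P_2$ exist and all four positivity conditions of [1] hold. Checking those conditions therefore does not certify feasibility.

## V. Numerical Example

The systems of Lemma 4 are large, but a gap already occurs with two states. Consider four deterministic stages:
$$
M=I_2;\qquad B_1=\operatorname{diag}(1,\sqrt{0.99});\qquad
B_2=10^{-2}(1,1)';\qquad B_1=\operatorname{diag}(0,0.1).
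$$
For $\epsilon<1$, put $j_1=(1-\epsilon)^{-1}$ and $j_2=(1-0.99\epsilon)^{-1}$. After two stages,
$$X=\operatorname{diag}(j_1,j_2),\qquad Y=\operatorname{diag}(j_1^2,j_2^2).$$
With $J=(I+B_2B_2'Y)^{-1}$, the third stage sends $Y$ to $YJ$ and $Y-X$ to $J'(Y-X)J$. At its end,
$$
X_{22}=j_1k^2+j_2(1-k)^2+10^4k^2,\qquad k=\frac{j_2^2}{10^4+j_1^2+j_2^2}.
$$
By (F3), the level is feasible exactly when $\epsilon X_{22}<100$. The table gives rounded values of this rational function.

| $\epsilon$ | $\gamma$ | $\epsilon X_{22}$ | Feasible |
|---|---|---|---|
| 0.9 | 1.0541 | 8.7 | yes |
| 0.99 | 1.0050 | 164.9 | no |
| 0.999 | 1.0005 | 90.2 | yes |

Two states are the minimum for a deterministic gap. For one state, with $b_i=B_iB_i'$, equations (2) read
$$
\begin{aligned}
\dot X&=2AX+M'M+(\epsilon b_1-b_2)X^2+b_2(Y-X)^2,\\
\dot Y&=2AY+M'M+2\epsilon b_1XY-b_2Y^2 .
\end{aligned}
$$
On $0\le X\le Y$ this system is cooperative and nondecreasing in $\epsilon$. By the comparison theorem, a solution at one level bounds the solutions at all larger levels. So $\Gamma$ is a half-line.

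## VI. Conclusion

Solvability of the Nash $H_2/H_\infty$ Riccati equations is not governed by a threshold in general, even for deterministic time-invariant systems. Bisection in $\gamma$, or continuation from large $\gamma$ until the first failure, can miss feasible levels that are smaller by an arbitrary factor. For time-varying systems with $(x,v)$-dependent noise, the possible feasible sets have been determined completely.

Three questions are left open. We have no converse to Theorem 3. We do not know which sets occur exactly for time-invariant systems. We also have not estimated the state dimension needed for a given pattern.

## Appendixes

The proof of Lemma 4 has three parts.

- One fast state transforms (5) into equations of the same form, with a new pair $\Pi$ (Lemma 5).
- Commutators of these transformations produce arbitrary polynomials in $\epsilon$ (Lemma 6).
- A weakly coupled scalar plant converts these polynomials into the coefficient $\omega$ of (4).

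### Proof of Lemma 1

At $\epsilon=0$, the equations for $(Y,\hat Y)$ are those of the mean-field LQ problem with $v=0$. By [12], they have a nonnegative solution on $[0,T]$, and the optimal cost from a square integrable state $\xi$ is
$$\mathbb E[(\xi-\mathbb E\xi)'Y(\xi-\mathbb E\xi)]+(\mathbb E\xi)'\hat Y\,\mathbb E\xi .$$
Taking $(X,\hat X)=(Y,\hat Y)$ solves (2)–(3).

At $\epsilon=0$ the gain equations are block triangular with invertible diagonal blocks. Near this solution, (2)–(3) are therefore ordinary differential equations, smooth in the unknowns and in $\epsilon$. They are solvable for small $\epsilon$, so $\Gamma$ contains a half-line.

For $(x,v)$-dependent noise the gain equations are triangular for every $\epsilon$, and they are invertible wherever the strict inequalities hold. Uniqueness and openness follow.

Suppose now that there are feasible levels $\gamma_k\to0$. Fix $v$ and take $x(0)=0$. The corresponding closed loops satisfy $\|u_k\|^2+\|Mx_k\|^2\le\gamma_k^2\|v\|^2$. In the limit, $Mx=0$ for the state $x$ generated by $u=0$ and $v$.

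Apply this to $v$ cut off at time $t$. The optimal LQ cost from $x(t)$ is then zero. With the LQ matrices, we get $Y(x-\mathbb Ex)\equiv0$ and $\hat Y\mathbb Ex\equiv0$. The drift, diffusion and jump coefficients of these processes must vanish.

Choose $v=v_0\mathbf 1_{(t_0,T]}$, where $0<t_0<T$ and $v_0$ is any bounded $\mathcal F_{t_0}$-measurable vector. Letting $t\downarrow t_0$ shows that $YB_1$, $\hat Y\hat B_1$, $Y\mathbf D_1$ and $Y\hat{\mathbf D}_1$ all vanish. The LQ solution with $H=\hat H=0$ then solves (2)–(3) for every $\epsilon$. Hence $\Gamma=(0,\infty)$. ∎

### Proof of Lemma 2(ii)

Scalar multiples are immediate. Let $V_1,V_2$ preserve $\mathcal Z$, and let $\Pi\in\mathcal Z$. Composing their flows for time $t$ gives a point $\Pi+t(V_1+V_2)(\Pi)+O(t^2)$ of $\mathcal Z$. The two commutators of their flows for time $\sqrt t$ give points $\Pi\pm t[V_1,V_2](\Pi)+O(t^{3/2})$ of $\mathcal Z$. Apply (i). ∎

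### Proof of Lemma 3

Write $Z=\bigcap_kO_k$ with decreasing bounded open sets $O_k\subset\mathbb R$. Divide $O_k$ into compact intervals $I$ with disjoint interiors, forming a locally finite family in $O_k$, such that
$$0<|I|\le k^{-2}\min\{1,\operatorname{dist}(I,O_k^c)^2\}.$$
For each $I$ that meets $Z$, choose $m_{k,I}\in I\cap Z$. Attach to $[a,L]\times\{0\}$ the vertical segment $\{m_{k,I}\}\times[0,k|I|]$.

Only finitely many heights exceed any given positive number. The resulting set is thus compact, connected and locally connected. By the Hahn–Mazurkiewicz theorem it is the image of a continuous curve $(m,\varphi)$, which we may start at $(a,0)$.

If $\epsilon\in Z$, then for every $k$ some interval $I$ contains $\epsilon$. At the top of its segment, $\varphi=k|I|$ and $|m-\epsilon|\le|I|$. This proves (i).

If $\epsilon\notin Z$, all the numbers $k|I|/|m_{k,I}-\epsilon|$ are finite. When $\epsilon\notin O_k$, they are at most $|I|^{1/2}$. For each of the finitely many $k$ with $\epsilon\in O_k$, all but finitely many intervals stay a fixed distance from $\epsilon$. So only finitely many of these numbers exceed any given positive number. The quotient is therefore continuous on the image of the curve, which proves (ii). ∎

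### Proof of Lemma 5

Fix $\Pi=(\Phi,\Psi)\in\mathcal Z$ and a unit vector $c\in\mathbb R^3$. Let $\delta>0$ be small, depending only on $\Pi$ and $L$. Take $d\in\mathbb R^2$ with $|d|\le\delta$, and $0<\lambda\le\delta$. Given a plant $\Sigma$, form $\Sigma^\tau$ by appending the state
$$\tau\,d\xi/dt=\xi+c'u+d'v$$
with output $\sqrt\lambda\,\xi$. We first let $\tau\to0$ and then $\lambda\to0$.

*Step 1: the block equations.* Write the solution of $\mathcal E(\Sigma^\tau,\Pi)$ as
$$
X^\tau=\begin{pmatrix}X&\tau p'\\ \tau p&\tau\alpha\end{pmatrix},\qquad
Y^\tau=\begin{pmatrix}Y&\tau q'\\ \tau q&\tau\beta\end{pmatrix}.
$$
In this proof we use the notation
$$
\begin{aligned}
\tilde c&=c+\Phi'd,&\tilde d&=d+\Psi'c,\\
K&=-(B_2+B_1\Phi)'Y-\tilde cq,&k&=-\tilde c\beta,\\
H&=(B_1+B_2\Psi)'X+\tilde dp+\Psi'K,&h&=\tilde d\alpha+\Psi'k,\\
A_c&=A+B_2K+\epsilon B_1H,&b&=B_2k+\epsilon B_1h,\\
a&=c'K+\epsilon d'H,&\mu&=-1-c'k-\epsilon d'h .
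\end{aligned}
$$
Block multiplication in (5) gives
$$
\begin{aligned}
\dot X&=A_c'X+XA_c+M'M+K'K-\epsilon H'H+p'a+a'p,\\
\dot Y&=A_c'Y+YA_c+M'M+K'K+q'a+a'q,
\end{aligned}\tag{14}
$$
$$
\begin{aligned}
\tau\dot p&=\alpha a+b'X-\mu p+k'K-\epsilon h'H+O(\tau),\\
\tau\dot q&=\beta a+b'Y-\mu q+k'K+O(\tau),
\end{aligned}\tag{15}
$$
$$
\begin{aligned}
\tau\dot\alpha&=-2\mu\alpha+k'k-\epsilon h'h+\lambda+O(\tau),\\
\tau\dot\beta&=-2\mu\beta+k'k+\lambda+O(\tau).
\end{aligned}\tag{16}
$$
Each $O(\tau)$ is $\tau$ times a polynomial in $\tau$ and the unknowns, with coefficients in $\mathfrak A$. All initial values are zero.

Put $S=(X,Y)$, $\zeta=(p,q)$ and $w=(\alpha,\beta)$. Without the remainders, the right side of (16) is a function $g_\lambda(w)$, and that of (15) has the form $\Lambda(w)\zeta+\Lambda_1(w)S$. Neither $g_\lambda$ nor $\Lambda$ depends on $\Sigma$.

For $d=0$ and $\lambda=0$, the two components of $g_0$ are
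$$-2(\beta-1)\alpha+\beta^2-\epsilon|\Psi'c|^2(\alpha-\beta)^2,\qquad 2\beta-\beta^2.$$
At $w=(2,2)$ they vanish and have Jacobian $-2I$. At that point $k=-2c$, $h=0$, $\mu=1$ and $\Lambda=-I$.

The implicit function theorem in $\mathfrak A^2$ gives a zero $w_\lambda=(2,2)+O(|d|+\lambda)$ of $g_\lambda$, smooth in $(d,\lambda)$ up to $\lambda=0$. Put
$$\zeta_\lambda(S)=-\Lambda(w_\lambda)^{-1}\Lambda_1(w_\lambda)S.$$
The *reduced equation* is (14) with $\zeta=\zeta_\lambda(S)$. Its coefficients are continuous in $\lambda\ge0$.

*Step 2: convergence as $\tau\to0$.* Fix $\lambda>0$. First consider the initial layer $dw/d\varsigma=g_\lambda(w)$, $w(0)=0$, at a fixed $\epsilon$.

For $\varsigma>0$, (16) gives $\beta>0$ and $\alpha\le\beta$. The quantity $r=1-\alpha/\beta$ tends to zero as $\varsigma\downarrow0$ and satisfies
$$\beta\,dr/d\varsigma=\epsilon h'h-r(k'k+\lambda).$$
For $0\le r\le\delta$ we have $h=O(\delta\beta)$ and $k'k\ge\beta^2/2$. The right side is thus negative at $r=\delta$, so $r\le\delta$ for all time. It follows that
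$$d\beta/d\varsigma=\lambda+2\beta-(1+O(\delta))\beta^2 .$$
After a time independent of $\epsilon$, the pair $w$ stays within $O(\delta)$ of $(2,2)$, where $Dg_\lambda=-2I+O(\delta)$. Hence $w\to w_\lambda$ exponentially and uniformly in $\epsilon$. The first two variational equations in $\epsilon$ have the same stable linear part, so the convergence holds in $\mathfrak A^2$.

Now take a rectangle $(0,s_1]\times J$ in the domain of the reduced equation, with $J$ a compact interval, and use $C^2(J)$ norms. Choose $\varrho>0$ such that
$$\|Dg_\lambda+2I\|\le1,\qquad\|\Lambda+I\|\le\tfrac12,\qquad\alpha\ge1$$
on the ball $\|w-w_\lambda\|\le\varrho$. By continuous dependence in the time $\varsigma=s/\tau$, there is $\varsigma_0$ such that, for small $\tau$,
$$\|w-w_\lambda\|\le\varrho/2,\qquad S=O(\tau),\qquad\zeta=O(\tau)\qquad\text{at }s=\tau\varsigma_0 .$$

Put $\Delta=\zeta-\zeta_\lambda(S)$. Continue the solution as long as $w$ stays in the ball, $\|\Delta\|\le1$, and $S$ stays within distance $1$ of the reduced solution. On this interval $S=O(s)$. Variation of constants in (16) gives
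$$\|w-w_\lambda\|\le\tfrac\varrho2e^{\varsigma_0-s/\tau}+O(\tau),$$
and (15) gives
$$\tau\dot\Delta=\Lambda(w)\Delta+O\bigl(\|w-w_\lambda\|\,\|S\|+\tau\bigr).$$
Since $se^{-s/\tau}\le\tau$, the last forcing term is $O(\tau)$. Hence $\Delta=O(\tau)$. By Gronwall's inequality in (14), $S$ is within $O(\tau)$ of the reduced solution. For small $\tau$ none of the stopping bounds is reached, so these estimates hold up to $s_1$.

*Step 3: the reduced equation at $\lambda=0$.* Define
$$
K_*=K+\frac{ka}\mu,\quad H_*=H+\frac{ha}\mu,\quad
p_*=p+\frac{\alpha a}\mu,\quad q_*=q+\frac{\beta a}\mu ,
$$
and $A_*=A+B_2K_*+\epsilon B_1H_*=A_c+ba/\mu$. Stationarity in (16) means
$$2\mu\beta=k'k,\qquad2\mu\alpha=k'k-\epsilon h'h.\tag{17}$$
Using (17) and stationarity in (15), equations (14) become
$$
\dot X=A_*'X+XA_*+M'M+K_*'K_*-\epsilon H_*'H_*,\qquad
\dot Y=A_*'Y+YA_*+M'M+K_*'K_* .
$$
The same identities give
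$$
\mu q_*=k'(K_*+B_2'Y)+\epsilon h'B_1'Y,\qquad
\mu p_*=k'(K_*+B_2'X)-\epsilon h'(H_*-B_1'X).
$$
By the definitions in Step 1,
$$
K_*+B_2'Y=-\Phi'B_1'Y-\tilde cq_*,\qquad
H_*-B_1'X=\Psi'(K_*+B_2'X)+\tilde dp_* .
$$
Eliminating $p_*$ and $q_*$ yields the gain equations of (5) for the pair $\Pi_*=(\Phi_*,\Psi_*)$, where
$$
\Phi_*=\Bigl(\Phi+\frac{\epsilon h\tilde c'}\mu\Bigr)\Bigl(I+\frac{k\tilde c'}\mu\Bigr)^{-1},\qquad
\Psi_*=\Bigl(\Psi+\frac{k\tilde d'}\mu\Bigr)\Bigl(I+\frac{\epsilon h\tilde d'}\mu\Bigr)^{-1}.\tag{18}
$$
Both inverses exist. Indeed, (17) gives $k/\mu=-2\tilde c/(\tilde c'\tilde c)$, so the first matrix inverted is a reflection. The second is close to $I$, because $h=O(|d|)$. Thus the reduced equation at $\lambda=0$ is $\mathcal E(\Sigma,\Pi_*)$, and $\Pi_*$ does not depend on $\Sigma$.

*Step 4: $\Pi_*$ is realizable.* Let $\mathcal K$ be compact in the domain of $\mathcal E(\Sigma,\Pi_*)$, with solution $(X_*,Y_*)$, and let $\eta>0$. Cover $\mathcal K$ by finitely many rectangles in the domain. Choose $\lambda$ small and then $\tau$ small.

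By Step 2, the leading blocks of $(X^\tau,Y^\tau)$ are $\eta/2$-close to $(X_*,Y_*)$ on $\mathcal K$. There, $\alpha\ge1$ and $p$ is bounded independently of $\tau$. A Schur complement then shows that
$$X^\tau>\operatorname{diag}(X_*-\eta I,0)\quad\text{on }\mathcal K$$
for small $\tau$. By compactness, the difference is at least $\eta_1I$ for some $\eta_1\in(0,\eta/2)$.

Apply realizability of $\Pi$ to $(\Sigma^\tau,\mathcal K,\eta_1)$. The resulting extension satisfies Definition 2 for $(\Sigma,\Pi_*,\mathcal K,\eta)$. Hence $\Pi_*\in\mathcal Z$.

*Step 5: expansion in $d$.* Let $R=I-2cc'$. For $d=0$, (18) is the map $(\Phi,\Psi)\mapsto(\Phi R,R\Psi)$. Applying this case to $\Pi_*$ shows that $(\Phi_*R,R\Psi_*)\in\mathcal Z$.

Put $e=\Phi'd$. By (17), $\beta-\alpha=O(|d|^2)$. Up to errors $O(|d|^2)$ in $\mathfrak A$, we therefore have
$$
\frac h\mu=2(I-\Psi'\Phi')d,\qquad\frac k\mu=-2(c+Re),
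$$
$$
\Bigl(I+\frac{k\tilde c'}\mu\Bigr)^{-1}R=I+2(ec'-ce'),\qquad
R\Bigl(\Psi+\frac{k\tilde d'}\mu\Bigr)=\Psi+2cd'-2ec'\Psi .
$$
Substitution in (18) gives
$$(\Phi_*R,R\Psi_*)=\Pi+V_{2cd'}(\Pi)+O(|d|^2).$$
By Lemma 2(i), $V_N$ preserves $\mathcal Z$ whenever $N$ has rank one. Since $V_N$ is linear in $N$, Lemma 2(ii) gives the general case. ∎

### Proof of Lemma 6

Write $\Phi'=(\phi_1,\phi_2)$ and $\Psi=(\psi_1,\psi_2)$, with columns in $\mathfrak A^3$. For $N=ce_j'$, the field (6) has components
$$
\begin{aligned}
\phi_i:&\quad\epsilon c(\delta_{ij}-\phi_j'\psi_i)+(c\phi_j'-\phi_jc')\phi_i,\\
\psi_i:&\quad c\,\delta_{ij}-(\phi_j+\epsilon\psi_j-\epsilon\Psi\Psi'\phi_j)\,c'\psi_i .
\end{aligned}\tag{19}
$$
Let $\mathcal M=\{\phi_2=\psi_2=0\}$, and write $V_c$ for (19) with $j=2$. On $\mathcal M$, the only nonzero components of $V_c$ are $\epsilon c$ in $\phi_2$ and $c$ in $\psi_2$.

Consequently, on $\mathcal M$ the derivative of $V_{c_2}$ in the direction $V_{c_1}$ has zero $\phi_2$- and $\psi_2$-components. Its other components are
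$$
\phi_1:\ \epsilon\Omega\phi_1-\epsilon^2c_2c_1'\psi_1,\qquad
\psi_1:\ -(2\epsilon c_1-\epsilon^2\psi_1\psi_1'c_1)\,c_2'\psi_1,
$$
where $\Omega=c_2c_1'-c_1c_2'$. The cubic term is symmetric in $c_1,c_2$ and cancels in the bracket. So $[V_{c_1},V_{c_2}]$ is tangent to $\mathcal M$, and it restricts to the linear field
$$(\phi_1,\psi_1)\mapsto(2\epsilon\Omega\phi_1-\epsilon^2\Omega\psi_1,\ 2\epsilon\Omega\psi_1).$$

For a polynomial $\vartheta$, put
$$\Theta(\vartheta)=\begin{pmatrix}\vartheta&-\frac12\epsilon^2\partial_\epsilon\vartheta\\0&\vartheta\end{pmatrix}.$$
The preceding field is $\Theta(2\epsilon)\otimes\Omega$. By Lemmas 2 and 5, it preserves $\mathcal Z\cap\mathcal M$ for every $\Omega\in\mathfrak{so}(3)$. The product rule gives
$$[\Theta(\vartheta_1)\otimes\Omega_1,\ \Theta(\vartheta_2)\otimes\Omega_2]=\Theta(\vartheta_1\vartheta_2)\otimes[\Omega_1,\Omega_2].$$
Every element of $\mathfrak{so}(3)$ is a commutator. Applying Lemma 2 in $\mathcal M$ and inducting on the degree, we find that $\Theta(\vartheta)\otimes\Omega$ preserves $\mathcal Z\cap\mathcal M$ for all $\Omega$ and all polynomials with $\vartheta(0)=0$.

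Start from $0\in\mathcal Z$ and follow (19) with $j=1$ and $c=e_1$ for a short time $t_0>0$. We reach a point of $\mathcal Z\cap\mathcal M$ with $\phi_1=\phi_0e_1$ and $\psi_1=\psi_0e_1$, where $\psi_0=t_0+O(t_0^2)>0$.

Now take $\Omega=e_2e_1'-e_1e_2'$ and follow the linear field $\Theta(\vartheta)\otimes\Omega$ for unit time. The endpoint is
$$
\phi=e^{\vartheta\Omega}\bigl(\phi_0e_1-\tfrac12\epsilon^2\psi_0(\partial_\epsilon\vartheta)e_2\bigr),\qquad
\psi=\psi_0e^{\vartheta\Omega}e_1 .
$$
Since $e^{\vartheta\Omega}$ is orthogonal, (7) follows. ∎

### Proof of Lemma 4

(i) Put $\omega_\vartheta=\frac14\epsilon^4\psi_0^2(\partial_\epsilon\vartheta)^2$. For $\eta_1>0$, the function $2\psi_0^{-1}(\omega/\epsilon^4+\eta_1)^{1/2}$ belongs to $\mathfrak A$. Approximate it in $C^2$ by a polynomial $\partial_\epsilon\vartheta$, with $\vartheta(0)=0$. Taking $\eta_1$ small makes $\omega_\vartheta$ as close to $\omega$ in $\mathfrak A$ as we wish.

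For $\sigma>0$, let $\Pi_\sigma\in\mathcal Z$ be given by Lemma 6 for the polynomial $\vartheta/\sigma$. Take the scalar plant
$$A=0,\qquad B_1=(\sigma,b),\qquad B_2=0,\qquad M=1.$$
By (7), its gains in (5) satisfy
$$
K'K=(\omega_\vartheta+\sigma^2\phi_0^2)Y^2,\qquad
H=\bigl(\sigma(X-\phi_0\psi_0Y),\ bX\bigr)'.
$$
Thus (5) is (4) with $\omega_\vartheta$ in place of $\omega$, apart from terms whose coefficients are $O(\sigma^2)$ in $\mathfrak A$.

For suitable $\vartheta$ and small $\sigma$, its solution exists on $\mathcal K$ and is $\eta/2$-close to $(X_0,Y_0)$. Realizability of $\Pi_\sigma$, with tolerance $\eta/2$, supplies the required system.

(ii) For $b=0$ and $0\le\omega<\pi^2/4$, the solution of (4) exists on $[0,1]$, and
$$X_0(1)=Y_0(1)=\frac{\tan\sqrt\omega}{\sqrt\omega}.$$
This is an analytic function of $\omega$ with positive derivative, and it maps $[0,\pi^2/4)$ onto $[1,\infty)$. Composing its inverse with $f$ gives a smooth $\omega\ge0$ that vanishes near $0$. Apply (i) with $\mathcal K=\{1\}\times[0,L]$. ∎
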